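\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathsf{B}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Mk}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Characterization of Asymptotically Gaussian\\ Density Ratio Problems by Learned Kernels}
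\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of a density ratio see only which of two samples each point belongs to, yet they are usually analyzed by analogy with least-squares regression.
We determine, for an arbitrary bounded class of log-ratios, when this analogy holds for the entire likelihood.
The log-likelihood can be coupled with that of a Gaussian regression, for all positions of the sample points, if and only if one can learn a bounded kernel together with an estimate whose error is small in the reproducing kernel Hilbert space (RKHS) of that kernel.
The best coupling error and the best RKHS error agree up to logarithmic factors.
For contiguous classes we obtain a corresponding characterization of the Le Cam distance.
As an application, shallow networks with activation $t_+^s$ on the $d$-sphere are asymptotically Gaussian exactly when $d\leq 2s$, although they form a Donsker class in every dimension.
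\end{abstract}

\section{Introduction}

\subsection{Problem}

Let $P\ll Q$ be probability measures on a space $\mathcal X$ with density ratio $\beta=\mathrm dP/\mathrm dQ$.
\citet{zkp} model samples from $P$ and $Q$ as independent pairs $(x_i,y_i)$, where a coin $y_i$ decides whether $x_i$ comes from $P$ ($y_i=1$) or from $Q$ ($y_i=0$).
Given the pooled points $\x=(x_1,\dots,x_n)$, which we call the \emph{design}, the labels are independent with
\begin{equation}\label{eq:labels}
 \mathbb P(y_i=1)=\eta_i:=\frac{e^{f(x_i)}}{1+e^{f(x_i)}}.
\end{equation}
Here $f=\log\beta$ for a fair coin, and a biased coin adds a constant to $f$.
Direct density ratio estimation restricts $f$ to a class $\F$ and leaves the distribution of the design unspecified.

These data contain no values of $\beta$.
Nevertheless, \citet{zkp} recover the rates of kernel least squares for several losses, by approximating each loss locally by a quadratic form on an RKHS.
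They ask whether the optimality theory of the square loss carries over as well.

We study the question behind this one. Suppose that we could observe noisy values of the transformed ratio,
\begin{equation}\label{eq:gauss}
 z_i=\theta_i+\xi_i,\qquad \theta_i:=2\arcsin\sqrt{\eta_i}=2\arctan e^{f(x_i)/2},
\end{equation}
with independent standard normal $\xi_i$.
\emph{For which classes $\F$ do Eq.~\eqref{eq:labels} and Eq.~\eqref{eq:gauss} define the same statistical problem?}
For such classes, estimators, tests, parameter choice rules and lower bounds pass from one model to the other, for all bounded losses at once.
We also want to know whether the RKHS is a convenience of the analysis or the reason for the Gaussian behaviour.

\subsection{Results}

Our main result (Theorem~\ref{thm:main}) answers both questions for every bounded class $\F$, which may depend on the sample size. No smoothness, convexity or entropy bound is assumed.
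Let $\eps_N$ be the smallest error with which the log-likelihoods of Eq.~\eqref{eq:labels} and Eq.~\eqref{eq:gauss} can be coupled, for all designs of at most $N$ points.
Let $\tau_N$ be the smallest error with which half of the data can predict $\theta$ on the other half, in the RKHS norm of a kernel that is bounded by one and \emph{chosen from the data}. Then
\begin{equation}\label{eq:intro}
 \frac{\tau_N}{\log^4N}\ \lesssim\ \eps_N\ \lesssim\ \tau_N\log^{5/2}N.
\end{equation}
The theorem also contains a version of Eq.~\eqref{eq:intro} for each individual design.

A coupling of likelihoods bounds the Le Cam distance.
Our second result (Theorem~\ref{thm:lecam}) is a converse for the Le Cam distance itself.
If a contiguous class is close to Gaussian on every subset of the design, then it lies in a single small ball of a bounded kernel.

Our third result consists of two applications.
Under the source condition of \citet{zkp}, the two models are asymptotically equivalent for every bounded kernel and every design distribution (Corollary~\ref{cor:source}).
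For shallow networks with activation $t_+^s$ on the sphere $\mathbb S^d$, they are equivalent if and only if $d\leq 2s$ (Corollary~\ref{cor:nets}).
In particular, the Donsker property does not imply equivalence.

\subsection{Related Work}

The reduction of density ratio estimation to Eq.~\eqref{eq:labels} is studied by \citet{menon}.
Error rates for particular estimators are given by \citet{zkp}, \citet{gruber} and \citet{holzmann}.
These works bound specific risks, whereas we compare whole experiments in the sense of \citet{lecam}.

The closest result is due to \citet{grama}. They prove the equivalence of Eq.~\eqref{eq:labels} and Eq.~\eqref{eq:gauss} for a regular grid in $[0,1]$ and H\"older smoothness above $1/2$.
They follow the scheme of \citet{nussbaum}, which we also use: localize with one part of the sample and couple the likelihoods of the other part.
For density estimation, see also \citet{bclz} and \citet{ray}; the latter explain why their Haar construction does not extend to higher dimensions.
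\citet{reiss} and \citet{jirak} treat multivariate regression whose noise is already Gaussian.
\citet{brownzhang} show nonequivalence at smoothness $1/2$.
All these results concern particular smoothness classes. We know of no earlier two-sided criterion for arbitrary classes.

Our coupling uses the idea of \citet{eldan} to embed a sum in a martingale and compare square roots of covariances.
Our pilot estimator uses the perceptron covering argument of \citet{zhang}.
The radius of the smallest kernel ball containing a set is essentially the factorization norm $\gamma_2$.
Theorem~\ref{thm:lecam} is a statistical analogue of the relation between $\gamma_2$ and hereditary discrepancy \citep{mnt}, and its use of determinants goes back to \citet{lsv}.
The main new arguments derive a determinant bound from the discreteness of the labels, and turn such bounds into a procedure that learns a kernel.

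\section{Notation and Auxiliaries}

\subsection{Comparison of Experiments}

\begin{assumption}[bounded log-ratios]\label{ass:bounded}
There is $b<\infty$ with $|f|\leq b$ for all $f\in\F$.
\end{assumption}

Assumption~\ref{ass:bounded} holds throughout, and all experiments are conditional on the design.
We write $\Theta(\x)\subset\R^n$ for the set of vectors $\theta$ in Eq.~\eqref{eq:gauss} with $f\in\F$.
Every set $\Theta$ below is a subset of some $\Theta(\x)$, and $\Theta_S$ is its restriction to the coordinates in $S$.
The laws of $y$ and $z$ are $\Ber_\theta$ and $\Nor_\theta$.

A \emph{link} is a $C^2$ function $\psi$ on a compact interval with $\psi'>0$ and $0<\psi<1$, whose range contains all values of $\eta$.
We call $w_i:=\psi^{-1}(\eta_i)$ the $\psi$-coordinates of the parameter.

\begin{example}\label{ex:links}
The methods KuLSIF, LR, Exp and SQ in \citet{zkp} correspond to $\psi(w)=w/(1+w)$, $1/(1+e^{-w})$, $1/(1+e^{-2w})$ and $(1+w)/2$.
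The link $\psi(w)=\sin^2(w/2)$ gives $w=\theta$.
\end{example}

Designs have $n\leq N$ points, and $L:=\log N$.
Constants $c,C$ and those hidden in $\lesssim$ depend only on $b$, the link and the fraction $q$ introduced below, unless stated otherwise.
We assume that $N$ exceeds such a constant. Unmarked norms are Euclidean or operator norms.

As in differential privacy \citep{dwork}, we write $\mu\approx_{\eps,\delta}\nu$ if $\mu(E)\leq e^\eps\nu(E)+\delta$ and $\nu(E)\leq e^\eps\mu(E)+\delta$ for all events $E$.
This relation is preserved by mixtures with common weights and by applying a common Markov kernel.

\begin{definition}[coupling]
A set $\Theta$ is \emph{$(\eps,\delta)$-coupled} if there are Markov kernels $\Mk,\Mk'$ such that
\begin{equation}\label{eq:coupled}
 \Ber_\theta(\mathrm dy)\,\Mk(y,\mathrm dz)\ \approx_{\eps,\delta}\ \Nor_\theta(\mathrm dz)\,\Mk'(z,\mathrm dy)\qquad\text{for all }\theta\in\Theta.
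\end{equation}
It is \emph{hereditarily $\eps$-coupled} if every $\Theta_S$ is $(\eps,N^{-6})$-coupled.
\end{definition}

The log-ratio of the two joint densities in Eq.~\eqref{eq:coupled} is the difference of the two log-likelihoods plus a term free of $\theta$.
So Eq.~\eqref{eq:coupled} is a strong approximation of the log-likelihood.
The \emph{Le Cam distance} compares only the marginals:
\[
 \Delta(\Theta):=\inf_{\Mk,\Mk'}\ \sup_{\theta\in\Theta}\ \max\{\norm{\Ber_\theta\Mk-\Nor_\theta}_{\mathrm{TV}},\ \norm{\Nor_\theta\Mk'-\Ber_\theta}_{\mathrm{TV}}\}.
\]
It bounds the difference of attainable risks for every loss with values in $[0,1]$.
Eq.~\eqref{eq:coupled} implies $\Delta(\Theta)\leq\eps+\delta$. We abbreviate $\Delta(\x):=\Delta(\Theta(\x))$.

\subsection{Learned Kernels}

A \emph{ball of radius $\tau$} is a set $\{\widehat w+K^{1/2}h:\norm h\leq\tau\}$, where $K$ is positive semi-definite with $K_{ii}\leq1$.
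This is the ball around $\widehat w$ in the RKHS of the kernel $K$.
Equivalently, it consists of the vectors $(\widehat w_i+\ip{a_i}{h})_i$ with $\norm h\leq1$, for some features with $\norm{a_i}\leq\tau$.
A \emph{$\psi$-ball} is a set of parameters whose $\psi$-coordinates lie in a ball.
A \emph{$q$-random set} contains each index independently with probability $q$.

\begin{definition}[localization]
A \emph{$q$-localization} consists of two randomized rules with countably many values, one for labels and one for Gaussian observations.
Each rule sees the observations on a $q$-random set $I$ and returns a set $\widehat C\subset\Theta(\x)_{I^c}$.
For every $\theta\in\Theta(\x)$, it must satisfy $\mathbb P(\theta_{I^c}\notin\widehat C)\leq qN^{-7}$.
\end{definition}

We compare three numbers. Each is an infimum over $[1/N,1]$, with $\inf\emptyset:=1$:
\begin{align*}
 \eps(\x)&:=\inf\{\eps:\Theta(\x)\text{ is }(\eps,N^{-6})\text{-coupled}\},\\
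 \eps^{\mathrm{loc}}_q(\x)&:=\inf\{\eps:\text{some $q$-localization returns only hereditarily $\eps$-coupled sets}\},\\
 \tau^\psi_q(\x)&:=\inf\{\tau:\text{some $q$-localization returns only $\psi$-balls of radius }\tau\}.
\end{align*}
In the last line, both the centre and the kernel depend on the data. We omit $\psi$ when $w=\theta$.

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
The following hold for $t\geq1$.
\begin{enumerate}
\item[(a)] \citep{tropp} Let $X_i$ be independent centred symmetric $n\times n$ matrices with $\norm{X_i}\leq a$ and $\norm{\sum\E X_i^2}\leq\sigma^2$. With probability at least $1-2ne^{-t}$, $\norm{\sum X_i}\lesssim\sigma\sqrt t+at$.
\item[(b)] \citep{hsu} Let $\zeta$ have independent centred coordinates with bounded sub-Gaussian norms, and let $A$ be linear. With probability at least $1-e^{-t}$, $\norm{A\zeta}^2\lesssim\Tr(A^*A)+t\norm A^2$.
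\item[(c)] \citep{rudi} Let $k$ be a measurable kernel with separable RKHS and $k(x,x)\leq1$. Let $T=\int k_x\otimes k_x\,\mathrm d\mu(x)$, where $k_x=k(x,\cdot)$, and let $\widehat T$ be its empirical version for $N$ independent points. If $\lambda\geq CL/N$, then $\widehat T+\lambda\succcurlyeq(T+\lambda)/2$ with probability at least $1-1/(2N)$.
\end{enumerate}
\end{lemma}

\section{Characterization of Gaussian Classes}

\subsection{Coupling of Likelihoods}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:bounded} be satisfied and let $\x$ be any design of at most $N$ points.
\begin{enumerate}
\item[(i)] For every link $\psi$ and $q\in(0,\frac12]$,
\[
 \eps(\x)\lesssim L^{5/2}\,\tau^\psi_{1/2}(\x)\qquad\text{and}\qquad\eps^{\mathrm{loc}}_q(\x)\lesssim L^{5/2}\,\tau^\psi_q(\x).
\]
\item[(ii)] For $q\in(0,\frac14]$, conversely, $\tau_{2q}(\x)\lesssim L^4\,\eps^{\mathrm{loc}}_q(\x)$.
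\item[(iii)] Eq.~\eqref{eq:intro} holds for $\eps_N:=\sup_\x\eps(\x)$ and $\tau_N:=\sup_\x\tau_{1/2}(\x)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The supremum in (iii) includes one-point designs.
Part (iii) is therefore informative for classes of small uniform diameter, such as the shrinking neighbourhoods of \citet{nussbaum} and \citet{grama}.
Parts (i) and (ii) have no such restriction and apply to fixed classes.
They say that a pilot sample can reduce the problem to a hereditarily Gaussian one exactly when it can reduce it to a small RKHS ball, up to logarithms and a doubling of the pilot sample.
\end{remark}

\subsection{Le Cam Distance}

For parameters at bounded Euclidean distance, which are the contiguous ones, a small Le Cam distance already forces Hilbertian structure.
The first statement concerns a single design.

\begin{prop}\label{prop:width}
Let $\theta^0\in\Theta\subset\R^n$ and $A\geq1$. There is a matrix $0\preccurlyeq R\preccurlyeq I$ with $\det R\geq4^{-n}$ such that
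\[
 \ip{\theta-\theta^0}{R(\theta-\theta^0)}\leq C_A\sqrt{\Delta(\Theta)}\qquad\text{for all }\theta\in\Theta\text{ with }\norm{\theta-\theta^0}\leq A.
\]
\end{prop}

At least half of the eigenvalues of $R$ are at least $1/16$.
Equivalence thus requires every contiguous neighbourhood to lie within $o(1)$ of an affine subspace of dimension at most $n/2$.
This is a condition on Kolmogorov widths, and entropy bounds do not provide it.

\begin{theorem}\label{thm:lecam}
Let $\Theta\subset\R^n$ have Euclidean diameter at most $A$. Put $\Delta^*:=\max_S\Delta(\Theta_S)$, and let $\gamma$ be the infimal radius of a ball containing $\Theta$. Then
\[
 c_A\,(\gamma/L)^4\leq\Delta^*\leq CL^{5/2}(\gamma+1/N).
\]
\end{theorem}

\section{Two Examples}

In this section, constants may also depend on the parameters of the class.

\subsection{Regularity and Capacity}

\begin{cor}\label{cor:source}
Let $k,\mu,T$ be as in Lemma~\ref{lem:conc}(c), with $\Tr T(T+\lambda)^{-1}\leq Q_0\lambda^{-1/\alpha}$ for some $\alpha\geq1$ and all $\lambda\in(0,1]$.
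Suppose that every member of $\F$ satisfies $\psi^{-1}(\eta)=T^rv$ with $\norm v\leq R_0$, for some fixed $r\in(0,\frac12]$.
For $N$ independent points from $\mu$, with probability at least $1-1/N$,
\[
 \Delta(\x)\lesssim\eps(\x)\lesssim N^{-\frac{r\alpha}{2r\alpha+\alpha+1}}\log^{5/2}N.
\]
\end{cor}

\begin{remark}
The capacity bound always holds with $\alpha=1$.
The source condition of \citet{zkp} uses the Hessian of the risk in place of $T$. For the methods in Example~\ref{ex:links} this Hessian is at most $CT$, so their condition implies ours by operator monotonicity.
For ratios bounded away from zero and infinity, every question about a bounded function of their Bregman errors therefore has asymptotically the same answer as in Eq.~\eqref{eq:gauss}.
This includes optimal rates in probability and adaptation.
\end{remark}

\subsection{Shallow Networks}

For integers $d\geq2$ and $s\geq1$, let $\F_{d,s}$ consist of the functions
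\[
 f(x)=\int_{\mathbb S^d}\ip{\omega}{x}_+^s\,\mathrm d\nu(\omega),\qquad x\in\mathbb S^d\subset\R^{d+1},
\]
where $\nu$ is a signed measure of total variation at most one.
This is the closed symmetric convex hull of a bounded VC-subgraph class, so it is Donsker for every $d$ and every distribution \citep{vdvw}.

\begin{cor}\label{cor:nets}
Let $\F=\F_{d,s}$ and let $\x$ consist of $N$ independent uniform points.
If $d\leq2s$, then $\Delta(\x)\leq N^{-c}$ with probability at least $1-1/N$.
If $d\geq2s+1$, then $\Delta(\x)\geq c$ with probability at least $1/2$.
\end{cor}

For ReLU networks, equivalence holds on $\mathbb S^2$ and fails in all higher dimensions.

\section{Verification of Details}

\subsection{From Kernels to Couplings}

We begin with the sample splitting argument of \citet{nussbaum}, adapted to Eq.~\eqref{eq:coupled}.

\begin{lemma}\label{lem:split}
Let $\eps\leq1$. Suppose that observations of either type on a $\frac12$-random set $I$ yield an $(\eps,\delta)$-coupled set, out of countably many, that contains $\theta_{I^c}$ with probability at least $1-\delta$ for every $\theta\in\Theta$.
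Then $\Theta$ is $(2\eps,8\delta)$-coupled.
\end{lemma}

\begin{proof}
The set $I^c$ is also $\frac12$-random.
Let $\Mk_1,\Mk_1'$ be the kernels on $I^c$ for the set computed from $y_I$.
Let $\Mk_2,\Mk_2'$ be the kernels on $I$ for the set computed from $z_{I^c}$.
Consider three laws of $(y,z)$:
\begin{enumerate}
\item draw $y$ from the model, then $z_{I^c}$ by $\Mk_1$, then $z_I$ by $\Mk_2$;
\item draw $y_I$ and $z_{I^c}$ independently from the models, then $y_{I^c}$ by $\Mk_1'$ and $z_I$ by $\Mk_2$;
\item draw $z$ from the model, then $y_I$ by $\Mk_2'$, then $y_{I^c}$ by $\Mk_1'$.
\end{enumerate}
Conditioning on $I$, $y_I$ and the first set shows that laws 1 and 2 are $\approx_{\eps,2\delta}$.
Conditioning on $I$, $z_{I^c}$ and the second set shows the same for laws 2 and 3.
Laws 1 and 3 have the form in Eq.~\eqref{eq:coupled}, and $2\delta(1+e^\eps)\leq8\delta$.
\end{proof}

Until Proposition~\ref{prop:ball}, let $\Theta$ be a $\psi$-ball of radius $\tau\in[1/N,cL^{-5/2}]$, with features $a_i$ and coefficient vectors $\norm h\leq1$.

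\begin{lemma}\label{lem:pilot}
Observations of either type on a $\frac12$-random set $I$ yield an estimate $\widehat w$, taking countably many values in the parameter set, such that $\norm{w-\widehat w}_4^2\lesssim\tau L$ with probability at least $1-N^{-9}$.
\end{lemma}

\begin{proof}
Let $Y_i$ be twice the $i$-th observation if $i\in I$, and zero otherwise.
The $Y_i$ are independent and sub-Gaussian with means $\phi(w_i)$, where $\phi=\psi$ or $\phi=2\arcsin\sqrt\psi$. In both cases $\phi'\geq c$.

For $t=2^{-j}\tau$ with $0\leq j\leq\lceil\log_2N\rceil$, put $k_t=4\tau^2/t^2$.
Let $g$ range over the sums of at most $k_t$ terms $\pm t\tau^{-2}a_l$, and define the sign vectors
\[
 s_i=\operatorname{sign}\ip{a_i}{g}\cdot\mathbf 1\{|\ip{a_i}{g}|\geq2t\}.
\]
There are at most $(2n+1)^{k_t}$ of them.
By Lemma~\ref{lem:conc}(b) and a union bound, with probability at least $1-N^{-9}$,
\[
 |\ip{s}{Y-\phi(w)}|\leq C\norm s\sqrt{k_tL}\qquad\text{for all such $t$ and $s$}.
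\]
Let $\widehat w$ be the first member of a countable dense set of parameters that satisfies these inequalities with $2C$. It exists on this event; if there is none, take the first member.

Write $w_i-\widehat w_i=\ip{a_i}{h'}$ with $\norm{h'}\leq2$, and fix $t$.
Start from $g=0$. While $|\ip{a_i}{h'-g}|>t$ for some $i$, add $\pm t\tau^{-2}a_i$ to $g$ with the sign of this inner product.
Each step lowers $\norm{h'-g}^2$ by at least $t^2/\tau^2$, so there are at most $k_t$ steps.
The resulting $s$ satisfies $s_i(w_i-\widehat w_i)\geq t$ on its support, and the support contains every $i$ with $|w_i-\widehat w_i|\geq3t$. Hence
\[
 ct\norm s^2\leq\ip{s}{\phi(w)-\phi(\widehat w)}\leq3C\norm s\sqrt{k_tL},
\]
so $t^4\,\#\{i:|w_i-\widehat w_i|\geq3t\}\lesssim\tau^2L$.
All differences are at most $2\tau$, and those below $3\tau/N$ contribute $O(\tau^4)$ to the fourth power sum.
Summing over $t$ gives $\norm{w-\widehat w}_4^4\lesssim\tau^2L^2$.
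\end{proof}

\begin{lemma}\label{lem:rotation}
Let $B$ be an $n\times n$ matrix with rows of norm $O(\tau)$. Let $v_i\in[0,C]$ be independent with means $m_i$.
With probability at least $1-N^{-30}$, some orthogonal matrix $U$ satisfies
\[
 \norm{U\diag(\sqrt m)B-\diag(\sqrt v)B}\lesssim\tau L^{3/2}.
\]
\end{lemma}

\begin{proof}
Put $H=B^\top\diag(v)B$ and $\bar H=\E H$. By polar decomposition it suffices to bound
\[
 H^{1/2}-\bar H^{1/2}=\frac1\pi\int_0^\infty\sqrt\lambda\,D_\lambda\,\mathrm d\lambda,\qquad D_\lambda:=(\bar H+\lambda)^{-1}-(H+\lambda)^{-1}.
\]
The matrix $E_\lambda=(\bar H+\lambda)^{-1/2}(H-\bar H)(\bar H+\lambda)^{-1/2}$ is a sum as in Lemma~\ref{lem:conc}(a) with $a,\sigma^2\lesssim\tau^2/\lambda$, because $\operatorname{Var}v_i\lesssim m_i$.
Its norm is nonincreasing in $\lambda$.
Let $\lambda_0=C_0\tau^2L$ with $C_0$ large.
A union bound over dyadic $\lambda$ gives, with the stated probability, $\norm{E_\lambda}\leq\frac12\sqrt{\lambda_0/\lambda}$ on $[\lambda_0,N^2\lambda_0]$.
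There $\norm{D_\lambda}\leq\sqrt{\lambda_0}\,\lambda^{-3/2}$, which contributes $O(\sqrt{\lambda_0}L)$ to the integral.
Below this interval use $\norm{D_\lambda}\leq1/\lambda$, and above it use $\norm{D_\lambda}\lesssim N\tau^2/\lambda^2$.
Both parts contribute $O(\sqrt{\lambda_0})$.
\end{proof}

\begin{prop}\label{prop:ball}
A $\psi$-ball of radius $\tau\in[1/N,cL^{-5/2}]$ is $(C\tau L^{5/2},8N^{-9})$-coupled.
\end{prop}

\begin{proof}
Restrictions of balls are balls. By Lemmas~\ref{lem:split} and~\ref{lem:pilot}, it suffices to show that the parameters with $\norm{w-\widehat w}_4^2\lesssim\tau L$ form a $(C\tau L^{5/2},N^{-9})$-coupled set, for a fixed parameter $\widehat w$.
Let $p=\psi(\widehat w)$, let $\widehat\theta$ be the corresponding mean, and put
\[
 \sigma_i=\sqrt{p_i(1-p_i)},\qquad s_i=\frac{\eta_i-p_i}{\sigma_i},\qquad u_i=\frac{\psi'(\widehat w_i)}{\sigma_i}(w_i-\widehat w_i).
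\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \norm{s-u}+\norm{\theta-\widehat\theta-u}+\norm s_4^2+\norm u_4^2\lesssim\tau L.
\end{equation}
The set $\mathcal U$ of these vectors $u$ lies in the image of the unit ball under one $n\times n$ matrix $B$ with rows of norm $O(\tau)$.
The stochastic calculus used below can be found in \citet{revuz}.

\emph{Construction.}
Under a measure $\W$, let $W$ be a Brownian motion in $\R^n$, and let $X_i$ be the strong solution of the Wright--Fisher equation
\[
 \mathrm dX_i=\sqrt{X_i(1-X_i)}\,\mathrm dW_i,\qquad X_i(0)=p_i.
\]
The process $v_i=X_i(1-X_i)/\sigma_i^2$ is bounded, and It\^o's formula gives $\E v_i(t)=e^{-t}$.
Thus $y_i:=X_i(\infty)$ is a Bernoulli variable with mean $p_i$.

Let $U_t$ be an orthogonal matrix that minimizes, up to an error $\tau$,
\[
 D_t(U):=\sup_{u\in\mathcal U}\norm{e^{-t/2}Uu-\diag(\sqrt{v(t)})u}.
\]
Choosing the first such matrix in a countable dense set makes $U_t$ predictable. It does not depend on the parameter.
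By L\'evy's characterization, $z:=\widehat\theta+\int_0^\infty e^{-t/2}U_t^\top\mathrm dW_t$ has law $\Nor_{\widehat\theta}$.
Let $\Mk$ and $\Mk'$ be the conditional laws of $z$ given $y$ and of $y$ given $z$.

Fix a parameter. Define $\W_1$ and $\W_2$ by their densities $(\mathrm d\Ber_\theta/\mathrm d\Ber_{\widehat\theta})(y)$ and $(\mathrm d\Nor_\theta/\mathrm d\Nor_{\widehat\theta})(z)$ with respect to $\W$.
The laws of $(y,z)$ under $\W_1$ and $\W_2$ are the two sides of Eq.~\eqref{eq:coupled}, so we compare $\W_1$ with $\W_2$.
The density process of $\W_1$ is $\prod_i(1+s_i(X_i-p_i)/\sigma_i)$, and each factor lies in $[c,C]$.
The two density processes are the stochastic exponentials with integrands
\[
 \alpha_{t,i}=\frac{s_i\sqrt{v_i(t)}}{1+s_i(X_i(t)-p_i)/\sigma_i}\qquad\text{and}\qquad\alpha'_t=e^{-t/2}U_t(\theta-\widehat\theta).
\]

\emph{Distance of the integrands.}
By Eq.~\eqref{eq:taylor}, $\norm{\alpha_t-\alpha_t'}\leq D_t(U_t)+C\tau L$.
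Under $\W_1$, the $v_i(t)$ are independent with means $m_i=e^{-t}(1+O(|s_i|))$, so $|\sqrt{m_i}-e^{-t/2}|\lesssim|s_i|$.
The matrix $U$ of Lemma~\ref{lem:rotation} therefore satisfies
\[
 D_t(U)\lesssim\tau L^{3/2}+\norm s_4\sup_{u\in\mathcal U}\norm u_4\lesssim\tau L^{3/2}.
\]
Hence, for each $t$, $\norm{\alpha_t-\alpha_t'}^2\lesssim\tau^2L^3$ outside an event of $\W_1$-probability $N^{-30}$.
We always have $\norm{\alpha_t-\alpha'_t}^2\lesssim\tau^2\sum_i(v_i(t)+e^{-t})$.
Use the second bound on the exceptional events and for $t>30L$. Its contribution to
$V:=\int_0^\infty\norm{\alpha_t-\alpha_t'}^2\mathrm dt$
has expectation $O(\tau^2LN^{-29})$.
By Markov's inequality, $\W_1(V\geq\rho^2)\leq N^{-20}$ for $\rho:=C\tau L^2\leq1$.

\emph{Conclusion.}
By Girsanov's theorem, the density process of $\W_2$ with respect to $\W_1$ is the stochastic exponential of a $\W_1$-martingale with total quadratic variation $V$.
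Stopped when the quadratic variation reaches $\rho^2$, it has second moment at most $e$.
The Cauchy--Schwarz inequality gives $\W_2(V>\rho^2)\leq2N^{-10}$.
Under either measure, $\log(\mathrm d\W_2/\mathrm d\W_1)$ is $\pm V/2$ plus the limit of a continuous martingale with quadratic variation $V$.
By the exponential martingale inequality, its modulus is at most $6\rho\sqrt L$, outside an event of probability at most $N^{-9}$ under both measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The claims are trivial unless the radius is below $cL^{-5/2}$.
Proposition~\ref{prop:ball} applies to every restriction of a ball, which gives the second bound.
Combining it with Lemma~\ref{lem:split} for $\delta=N^{-7}$ gives the first.
\end{proof}

\subsection{From Couplings to Kernels}

Let $\Theta$ be hereditarily $\eps$-coupled with $1/N\leq\eps\leq1/8$.
All priors in this subsection are finitely supported.
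For a law of $\theta$, let $v(i\,|\,S)$ be the least mean squared error of an affine prediction of $\theta_i$ from the exact values $\theta_S$.

The next lemma is the key step.
Since $k$ labels take only $2^k$ values, $\Mk$ must add noise in many directions.
This noise hardly changes the likelihood, so the posterior must be almost flat in those directions.

\begin{lemma}\label{lem:oneset}
Fix a prior on $\Theta$ and a set $S$ of $k\geq1$ indices.
With probability at least $1/2$, the posterior given $y_S$ satisfies $v(i\,|\,S\setminus\{i\})\lesssim\eps^2/k$ for at least $k/8$ indices $i\in S$.
\end{lemma}

\begin{proof}
All vectors are restricted to $S$.
Let $\kappa(y,\cdot)$ be the Lebesgue density of $\Mk(y,\cdot)$, set to $\infty$ on a null set carrying its singular part. Let $\varphi$ be the standard normal density.
Call $(\theta,y,z)$ \emph{good} if
\begin{equation}\label{eq:good}
 \Big|\log\frac{\Ber_\theta(y)\,\kappa(y,z)}{\varphi(z-\theta)\,\Mk'(z,y)}\Big|\leq2\eps.
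\end{equation}
Apply Eq.~\eqref{eq:coupled} to the two events on which the ratio is above $e^{2\eps}$ or below $e^{-2\eps}$.
Under the left-hand law they have probability at most $2N^{-6}/\eps$ and $N^{-6}/\eps$.
So, with probability at least $1/2$ over $y$, the conditional probability of a bad triple is at most $6N^{-5}$.
Fix such a $y$. Given $y$, the variables $\theta$ and $z$ are independent.

We have $\Ber_\theta(y)\geq c^k$ and $\norm\theta^2\leq\pi^2k$. Hence every good triple satisfies $\kappa(y,z)\leq C^ke^{-\norm z^2/4}$.
The set of $z$ that satisfy this inequality and $\norm z\leq C'\sqrt k$ therefore has $\Mk(y,\cdot)$-measure at least $1/2$, if $C'$ is large.
Let $\nu$ be $\Mk(y,\cdot)$ conditioned on this set, and let $R$ be its covariance. Then $\Tr R\lesssim k$.
The density of $\nu$ is at most $2C^k$, and Gaussians maximize entropy for a given covariance, so $\det R\geq c^k$.
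Any product of eigenvalues of $R$ is at most $e^{\Tr R}$. It follows that at least $k/2$ eigenvalues exceed a positive constant.
Let $\Pi$ be the projection onto the corresponding eigenspace.

Draw $\theta,\theta'$ from the posterior and $z,z'$ from $\nu$, all independently.
The four resulting triples are good except with probability $48N^{-5}$.
When they are good, the alternating sum of Eq.~\eqref{eq:good} gives
\[
 |\ip{z-z'}{\theta-\theta'}|\leq8\eps.
\]
This inner product is always $O(k)$.
With $\Sigma$ the posterior covariance, we obtain
\[
 4\Tr(R\Sigma)=\E\ip{z-z'}{\theta-\theta'}^2\leq64\eps^2+Ck^2N^{-5}\les‌sim\eps^2,
\]
and so $\Tr(\Pi\Sigma\Pi)\lesssim\eps^2$.
At least $k/4$ indices have $\Pi_{ii}\geq1/4$.
For these, the vector $\Pi e_i/\Pi_{ii}$ has $i$-th entry one, so $v(i\,|\,S\setminus\{i\})\leq16(\Pi\Sigma\Pi)_{ii}$.
Markov's inequality completes the proof.
\end{proof}

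Taking $k=1$ and a uniform prior on two points shows that
\begin{equation}\label{eq:diam}
 \norm{\theta-\theta'}_\infty\lesssim\eps\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
Predictability at all scales produces a kernel as follows.

\begin{lemma}\label{lem:factor}
Let $V_{-1}\subset V_0\subset\dots\subset V_J$ be finite-dimensional spaces of square integrable random variables.
There is a random vector $h$ with $\E\norm h^2\leq\sum_{j=0}^J2^{-j}(\dim V_j-\dim V_{-1})$ such that every $\vartheta\in V_J$ equals its projection onto $V_{-1}$ plus $\ip{a}{h}$, where $a$ is deterministic and
\[
 \norm a^2\leq\sum_{j=0}^J2^j\operatorname{dist}(\vartheta,V_{j-1})^2.
\]
\end{lemma}

\begin{proof}
Let $g_j$ list an orthonormal basis of $V_j\ominus V_{j-1}$, and put $h=(2^{-j/2}g_j)_{j=0}^J$.
The coefficients of $\vartheta$ along $g_j$ have squared norm at most $\operatorname{dist}(\vartheta,V_{j-1})^2$.
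\end{proof}

Lemma~\ref{lem:oneset} controls only a constant fraction of the observed points.
Adaptive sampling extends this control to all unobserved points.

\begin{lemma}\label{lem:learn}
Let $p\geq c/L$. There is a randomized rule with finitely many values that uses the labels on a $p$-random set $I$ and returns a ball of radius $C\eps L^{7/2}$.
For every $\theta\in\Theta$, this ball contains $\theta_{I^c}$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
We first achieve success probability $3/4$ on average over a given prior.
Assign the indices of $I$ independently and uniformly to $T_0\asymp L^3$ blocks.
The procedure has $T_0$ rounds, and each round reveals one block.
An index is \emph{free} as long as it belongs to no revealed block.
Given the past, each free index belongs to the next block independently, with a common probability of at least $1/M$, where $M:=T_0/p\lesssim L^4$.
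Rounds are grouped into phases and phases into passes.

\emph{A phase at scale $k=2^j$.}
Start with the set $D$ of all free indices, and perform $CL$ rounds.
In each round, check whether $|D|\geq8Mk$ and the new block contains at least $k$ elements of $D$.
If so, choose a uniform set $S$ of $k$ such elements, read their labels, and call them \emph{pivots}.
Call $i\in D$ \emph{resolved} if the updated posterior satisfies $v(i\,|\,S)\leq C_1\eps^2/k$.
At the end of each round, remove the resolved indices and the new block from $D$.

Suppose that $|D|\geq8Mk$. By Chebyshev's inequality, a set $S$ is chosen with probability at least $1/2$. Given this, it is a uniform $k$-subset of $D$.
Let $i$ be uniform in $D\setminus S$. Then $i$ is a uniform element of the uniform $(k+1)$-set $S\cup\{i\}$.
Apply Lemma~\ref{lem:oneset} with the current posterior as prior.
With probability at least $1/16$, we get $v(i\,|\,S)\lesssim\eps^2/k$ under the posterior that also conditions on $y_i$.
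Omitting one label changes posterior probabilities by a bounded factor, so $i$ is resolved if $C_1$ is large.
The expected size of $D$ thus shrinks by a factor $31/32$ whenever $|D|\geq8Mk$.

After $CL$ rounds, $\E|D|\leq8Mk+1$. Declare the remaining elements of $D$ to be pivots as well, without reading their labels.
The phase creates $O(Mk)$ pivots in expectation.

\emph{A pass.}
Run the phases $j=0,\dots,J:=\lceil\log_2N\rceil$.
Let $S_j$ be the pivots of the phases $0,\dots,j$ of this pass.
In the last phase every free index becomes a pivot.
Let $v_j(i)$ be the value of $v(i\,|\,S_j)$ under the posterior at the end of the pass if $i$ is still free, and zero otherwise.
If $i$ was resolved in phase $j$, the affine predictor available at that time remains available.
The tower property gives $\E v_j(i)\leq C_1\eps^22^{-j}$, conditionally on all earlier passes.
With conditional probability at least $1/2$, therefore,
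\begin{equation}\label{eq:covered}
 \sum_{j=0}^J2^jv_j(i)\leq2C_1(J+1)\eps^2.
\end{equation}

Apply Lemma~\ref{lem:factor} under the posterior at the end of the pass. Take for $V_{-1}$ the constants, and let $V_j$ be spanned by the constants and the coordinates of $\theta_{S_j}$.
By Eq.~\eqref{eq:diam}, each $\theta_i$ has variance $O(\eps^2)$.
For every free $i$ satisfying Eq.~\eqref{eq:covered} we obtain
\[
 \theta_i=\widehat\theta_i+\ip{a_i}{h},\qquad\norm{a_i}^2\lesssim\eps^2L,\qquad\E\norm h^2\lesssim ML.
\]
Here $\widehat\theta_i$ and $a_i$ are computed from the data, and $h$ is the same for all these $i$.

\emph{Combining passes.}
Run $\lceil\log_2(8N)\rceil$ passes, which fixes the number $T_0$.
With probability at least $7/8$, every $i\in I^c$ satisfies Eq.~\eqref{eq:covered} in some pass.
Give it the centre and the feature from the first such pass, and concatenate the vectors $h$ of all passes.
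With probability at least $7/8$, the concatenation has squared norm $O(ML^2)$.
We obtain a ball of squared radius $O(\eps^2ML^3)=O(\eps^2L^7)$ with success probability at least $3/4$.

\emph{Removing the prior.}
Take a finite Euclidean $c/N$-net of $\Theta$.
As actions, allow the subsets of the net whose restriction to $I^c$ lies in a ball of the above radius.
This decision problem is finite. By the minimax theorem, one randomized rule succeeds with probability at least $3/4$ at every net point.
Moving from a net point to a nearby parameter changes the law of the labels by $O(1/N)$ in total variation.
Appending multiples of the coordinate vectors to the features enlarges each ball by a Euclidean ball of radius $c/N$, and changes its radius by a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
We may assume that some $q$-localization returns hereditarily $\eps$-coupled sets with $\eps\leq1/8$.
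Divide a $2q$-random set into two $q$-random parts by fair coins.
Use the first part to obtain $\widehat C$, and condition on this step and on its success.

Divide the second part uniformly into $m=\lceil8\log_2N\rceil$ groups.
Given the earlier groups, each group is a $p$-random subset of the remaining indices, with $p\gtrsim1/L$.
Apply Lemma~\ref{lem:learn} to each group, with $\widehat C$ restricted to those remaining indices as parameter set.
If the observations are Gaussian, first convert those of the group into labels by $\Mk'$. This costs at most $\eps+N^{-6}\leq1/6$ in total variation.
Each group succeeds with conditional probability at least $1/2$.
With probability at least $1-N^{-8}$, one of the $m$ balls thus contains the parameter on the unobserved indices.

Discard balls that contain no point of the restricted set $\widehat C$, and recentre the others at such points $\theta^l$.
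Their features then satisfy $\norm{a^l_i}\lesssim\eps L^{7/2}$.
Their union lies in the ball with centre $\theta^1$ and features
\[
 \sqrt2\,\big(a_i^l,\ \theta^l_i-\theta^1_i\big)_l.
\]
By Eq.~\eqref{eq:diam}, its radius is $O(\eps L^4)$.
The total failure probability is at most $qN^{-7}+N^{-8}\leq2qN^{-7}$, which proves (ii).

The localization that always returns the whole parameter set shows that $\eps^{\mathrm{loc}}_{1/4}(\x)\leq\eps_N$.
So (iii) follows from (i) and (ii).
\end{proof}

\subsection{Converse for the Le Cam Distance}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Take kernels $\Mk,\Mk'$ whose errors are at most some $\delta>\Delta(\Theta)$.
Draw $z\sim\Nor_{\theta^0}$ and $y\sim\Mk'(z,\cdot)$, and put $R=\E\operatorname{Cov}(z\,|\,y)\preccurlyeq I$.
Conditioning on $y$ lowers the differential entropy of $z$ by at most $n\log2$.
The Gaussian entropy bound and concavity of $\log\det$ give $\det R\geq4^{-n}$.

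Let $u=\theta-\theta^0$ with $\norm u\leq A$. Put $Z=\exp(\ip{u}{z-\theta^0}-\norm u^2/2)$ and $\bar Z=\E[Z\,|\,y]$.
The functional $\int p^2/(p+p')$ of two densities $p,p'$ decreases under Markov kernels and is Lipschitz in total variation.
Applying $\Mk'$ and then $\Mk$ restores both $\Nor_{\theta^0}$ and $\Nor_\theta$ up to $2\delta$.
The decrease under $\Mk'$ alone is therefore $O(\delta)$:
\[
 \E\frac1{1+Z}-\E\frac1{1+\bar Z}=\E\frac{(Z-\bar Z)^2}{(1+Z)(1+\bar Z)^2}\lesssim\delta.
\]
Each positive or negative moment of $Z$ is bounded in terms of $A$, and by Jensen's inequality so is each moment of $\bar Z$.
The Cauchy--Schwarz inequality now gives
\[
 \ip{u}{Ru}\leq\E(\log Z-\log\bar Z)^2\leq\E\frac{(Z-\bar Z)^2}{Z\bar Z}\leq C_A\sqrt\delta.
\]
Let $\delta\downarrow\Delta(\Theta)$ and pass to a convergent subsequence of the matrices $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lecam}]
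The upper bound follows from Proposition~\ref{prop:ball}.
For the lower bound, constants may depend on $A$.
Fix $\theta^0\in\Theta$ and a finitely supported prior. Put $u=\theta-\theta^0$ and $\Sigma=\E uu^\top$.
For $|S|=k$, Proposition~\ref{prop:width} applied to $\Theta_S$ and the inequality of arithmetic and geometric means give
\[
 (\det\Sigma_{SS})^{1/k}\leq4\Tr(R\Sigma_{SS})/k\lesssim\sqrt{\Delta^*}/k.
\]
Order the indices greedily, always taking the coordinate of $u$ with the largest squared $L^2$-distance from the span of the earlier ones.
These squared distances $D_1\geq D_2\geq\cdots$ satisfy $D_1\cdots D_k=\det\Sigma_{SS}$ for the set $S$ of the first $k$ indices.
Hence $D_k\lesssim\sqrt{\Delta^*}/k$.

Apply Lemma~\ref{lem:factor} with $V_{-1}=\{0\}$ and $V_j$ spanned by the first $\min\{2^j,n\}$ coordinates.
This gives $u_i=\ip{a_i}{h}$ with $\norm{a_i}^2\lesssim L\sqrt{\Delta^*}$ and $\E\norm h^2\lesssim L$.
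Normalize the Gram matrix of the $a_i$ and average it with the identity.
We obtain a matrix $K$ in the compact convex set $\{K\succcurlyeq I/2:\ K_{ii}\leq1\}$ with $\E\ip{u}{K^{-1}u}\lesssim L^2\sqrt{\Delta^*}$.
This expectation is convex and continuous in $K$ and affine in the prior.
By the minimax theorem, one $K$ satisfies the bound for every $\theta\in\Theta$.
Thus $\gamma^2\lesssim L^2\sqrt{\Delta^*}$.
\end{proof}

\subsection{Derivation of the Examples}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Let $\lambda=N^{-\alpha/(2r\alpha+\alpha+1)}$ and $\Lambda=R_0^2N\lambda^{1+2r}=R_0^2\lambda^{-1/\alpha}$.
Both $N\lambda$ and $\Lambda$ grow polynomially.
By Lemma~\ref{lem:conc}(c) and the scalar Bernstein inequality, with probability at least $1-1/N$,
\[
 \widehat T\succcurlyeq(T-\lambda)/2\qquad\text{and}\qquad\Tr\widehat T(T+\lambda)^{-1}\lesssim\Lambda.
\]
Fix such a design. Write $w_i=\ip{a_i}{h}$ with $a_i=R_0T^rk_{x_i}$ and $\norm h\leq1$.
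Put $H=\sum_ia_i\otimes a_i$ and $\widetilde a_i=(I+H/\Lambda)^{-1/2}a_i$.
Then $I+H/\Lambda\succcurlyeq G(T/\lambda)$, where $G(t)=1+t^{2r}(t-1)/2$ is positive and at least $t^{2r}(1+t)/12$.
Consequently,
\[
 \norm{\widetilde a_i}^2\lesssim\lambda^{1+2r}\ip{k_{x_i}}{(T+\lambda)^{-1}k_{x_i}}\leq\lambda^{2r},\qquad
 \Tr H(H+\Lambda)^{-1}=\frac1\Lambda\sum_i\norm{\widetilde a_i}^2\lesssim\Lambda.
\]

Take $Y$ and $\phi$ from the proof of Lemma~\ref{lem:pilot}. By Lemma~\ref{lem:conc}(b), with probability at least $1-N^{-8}$,
\[
 \Big\lVert(H+\Lambda)^{-1/2}\sum_i(Y_i-\phi(w_i))a_i\Big\rVert\leq C\sqrt\Lambda.
\]
Choose $\widehat h$ from a countable dense set of parameters so that it satisfies this inequality with $2C$.
For $g=h-\widehat h$, the bound $\phi'\geq c$ gives $\ip{g}{Hg}\lesssim\sqrt\Lambda\,\ip{g}{(H+\Lambda)g}^{1/2}$.
Since $\norm g\leq2$, we conclude that $\norm{(I+H/\Lambda)^{1/2}g}\lesssim1$.
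So $w$ lies in a ball around $\widehat w$ with features $C\widetilde a_i$, and $\tau^\psi_{1/2}(\x)\lesssim\lambda^r$.
Theorem~\ref{thm:main}(i) gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
All integrals use the uniform probability measure. There are $n_l\asymp(1+l)^{d-1}$ orthonormal spherical harmonics of degree $l$.
The kernel $\ip{\omega}{x}_+^s$ acts on them with an eigenvalue $\sigma_l$, where
\[
 |\sigma_l|\lesssim(1+l)^{-(d+2s+1)/2},
\]
and the reverse inequality holds when $l>s$ and $l-s$ is odd \citep[Appendix~D]{bach}.

Let $d\leq2s$. The class is bounded in the Sobolev space of any order $t<s+\frac12$, because $\sum_l(1+l)^{2t}\sigma_l^2n_l<\infty$.
Choose $t_0>d/2$ and $r\in(0,\frac12]$ with $t_0(1+2r)<s+\frac12$.
The Sobolev space of order $t_0$ is an RKHS with bounded kernel, and $T^r$ maps it onto the space of order $t_0(1+2r)$.
Corollary~\ref{cor:source} applies with the logistic link.

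Let $d\geq2s+1$. Put $\ell=N^{1/(2s+1)}$ and $m=d+s$.
Let $\mathcal P$ be the Poisson averaging operator with eigenvalues $e^{-l/\ell}$, and define
\[
 f_\omega=2^{-m}(I-\mathcal P)^m\ip{\omega}{\cdot}_+^s.
\]
By symmetry, $\mathcal P$ may act on $\omega$ instead of $x$, so $f_\omega\in\F_{d,s}$.
Uniform continuity gives $\sup_\omega\norm{f_\omega}_\infty\to0$.
With $c_l=2^{-m}(1-e^{-l/\ell})^m\sigma_l$, the kernel $\Gamma(x,x')=\int f_\omega(x)f_\omega(x')\,\mathrm d\omega$ satisfies
\[
 \Gamma(x,x)=\sum_lc_l^2n_l\asymp\frac1N,\qquad\iint\Gamma^2=\sum_lc_l^4n_l\lesssim\ell^{-d-4s-2}\leq\frac1{N^3}.
\]
Let $u_\omega=(f_\omega(x_i))_i$ and $\Sigma=\int u_\omega u_\omega^\top\mathrm d\omega$.
Then $\Tr\Sigma\asymp1$ and $\E\Tr\Sigma^2\lesssim1/N$. Since $|f_\omega|\leq1$, also $\E\int\norm{u_\omega}^4\mathrm d\omega\lesssim1$.
With probability at least $1/2$, the last two quantities are at most four times their means.
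On this event, restrict the integral defining $\Sigma$ to $\norm{u_\omega}\leq A$, with a large constant $A$.
The resulting matrix $\Sigma'$ has $\Tr\Sigma'\geq c$ and $\Tr\Sigma'^2\lesssim1/N$.

Apply Proposition~\ref{prop:width} with $\theta^0$ belonging to $f=0$.
For the retained $f_\omega$ we have $\theta-\theta^0=u_\omega/2+o(1)$ in Euclidean norm, uniformly. Thus
\[
 \Tr(R\Sigma')\lesssim\sqrt{\Delta(\x)}+o(1).
\]
For $a\in(0,1)$, at most $aN$ eigenvalues of $R$ lie below $4^{-1/a}$. Hence
\[
 \Tr(R\Sigma')\geq4^{-1/a}\Big(\Tr\Sigma'-\sqrt{aN\Tr\Sigma'^2}\Big).
\]
For a small constant $a$, the right-hand side is bounded away from zero. This proves $\Delta(\x)\geq c$ for large $N$.
\end{proof}

\section{Conclusion and Future Work}

We characterized, up to logarithmic factors, the bounded classes of log-ratios whose likelihood can be coupled with that of a Gaussian regression on every design.
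They are the classes for which the data can locate the truth in a small ball of a learned RKHS.
In this sense the Hilbert space structure used in kernel-based density ratio estimation is necessary for a Gaussian theory, and the network example shows that the Donsker property cannot replace it.

Three questions remain.
Our general converse concerns couplings on all subsets of the design. For the Le Cam distance we proved a converse only on contiguous sets, and we do not know whether it extends to all classes.
The optimal powers of the logarithm in Eq.~\eqref{eq:intro} are not determined here.
Finally, we have not treated unbounded log-ratios.

\end{document}
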